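\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\Reach}{\textsc{Reachable}}
\newcommand{\Improve}{\textsc{Improvable}}

\title{Two at a Time: Predictor Refinement through Bilateral Deals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
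\maketitle

\begin{abstract}
Two calibrated predictors can often refine each other without new labels. Tang and Zhang showed that for deterministic predictors this bilateral task takes polynomial time, whereas pooling many predictors is $\mathsf{NP}$-hard. We ask what $k$ participants can achieve through repeated bilateral deals, when the output of one deal may enter the next.

We show that a deterministic predictor is reachable in this way exactly when its cells lie in the Dynkin system generated by the input cells. The complexity of the problem changes sharply between three and four participants. With three, a refinement of an input is reachable if and only if each of its cells is an \emph{integer} combination of input cells, which can be tested in polynomial time. With four, reachability is $\EXP$-complete, and so is deciding whether an input can be refined at all. Hardness persists when the target can be constructed in a single joint step, and the first improvement may take $2^{\Omega(\sqrt n)}$ rounds on $n$ features. As a consequence, membership in a finitely generated Dynkin system is $\EXP$-complete. If intermediate predictors may be randomized, $k-1$ deals always suffice.
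\end{abstract}

\section{Introduction}

A calibrated predictor reveals the average label on each group of features that it treats alike. When two predictors group the features differently, these averages may determine the average on a smaller group, and so yield a finer calibrated predictor. \citet{TZ26a} call this \emph{predictor refinement}. For deterministic predictors, they give a polynomial-time algorithm for two participants and prove $\mathsf{NP}$-hardness for an unbounded number. They also suggest offering refinement as a service.

Such a service can be called more than once. Its output is a calibrated predictor, which its owner can bring to another partner. One might therefore hope to replace a multilateral agreement by a sequence of bilateral deals.

\xhdr{Example: three advertising platforms}
Three platforms predict the click-through rate of one ad, and group six user types as
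\[
f_1=\{12\mid 3456\},\qquad f_2=\{1234\mid 56\},\qquad f_3=\{1345\mid 26\}.
\]
Neither $f_1$ nor $f_2$ alone can refine $f_3$. However, a deal between $f_1$ and $f_2$ produces $\{12\mid34\mid56\}$, and a deal with this predictor refines $f_3$ to $\{15\mid34\mid26\}$.

Repetition does not always help. Suppose instead that there are four types, grouped as $\{12\mid34\}$, $\{13\mid24\}$ and $\{14\mid23\}$. Jointly, the platforms learn every type's rate; for instance,
\[
\one_{\{1\}}=\tfrac12\bigl(\one_{\{1,2\}}+\one_{\{1,3\}}-\one_{\{2,3\}}\bigr).
\]
Yet no sequence of bilateral deals refines any of them. This raises the question of this paper:

\begin{quote}
Which refinements can be obtained by combining predictors two at a time, and how hard is it to recognize them?
\end{quote}

\subsection{Setting up the Model}

\xhdr{Deals}
A deterministic predictor is a partition of the features into \emph{cells}, with a calibrated value on each cell. A \emph{deal} takes two predictors and returns any deterministic predictor that is constructible from them in the sense of \citet{TZ26a}. A predictor is \emph{reachable} if some sequence of deals produces it. Every predictor obtained along the way remains available.

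The same predictors are reachable if participants can only merge their own cells and call the bilateral algorithm of Tang and Zhang (Remark~\ref{rem:service}). Thus the model describes what can be done with that service as a black box. It restricts the operations that participants perform, and makes no claim about privacy.

\xhdr{Dynkin systems}
If the label masses of two disjoint sets are known, so is that of their union. If the label mass of a set is known, so is that of its complement. The closure of the input cells under these two rules is their \emph{Dynkin system}. We show that a predictor is reachable exactly when its cells belong to this system.

\subsection{Results and Techniques}

\xhdr{Three participants}
The second example above uses a division by two. For three participants, division is the only obstacle.

\begin{theorem}[informal]
With three input predictors, a refinement of an input is reachable if and only if each of its cell indicators is an integer combination of input cell indicators. Reachability of a given refinement is therefore decidable in polynomial time.
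\end{theorem}

An integer combination says how often to add or subtract each cell. We must order these operations so that every partial sum is a set. We scale the coefficients continuously from zero to their final values and round them down, with a different offset for each predictor. Three rounding errors add up to a number in an open interval of length three. We choose the offsets so that this interval contains only two integers.

\xhdr{Four participants}
With a fourth predictor, no efficiently testable criterion exists.

\begin{theorem}[informal]
With four input predictors, it is $\EXP$-complete to decide whether a given refinement of $f_1$ is reachable, and whether any strict refinement of $f_1$ is reachable. On some instances with $n$ features, $f_1$ can be strictly refined, but only after $2^{\Omega(\sqrt n)}$ rounds of deals.
\end{theorem}

Since $\mathsf P\ne\EXP$, the gap between three and four participants is unconditional. For multilateral pooling, the two questions are in $\mathsf P$ and $\mathsf{NP}$, respectively, for any number of participants.

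The reduction simulates an alternating Turing machine, and it faces two obstacles. The first is that deals are reversible: from $S\sqcup S'$ and $S$ one recovers $S'$. A conclusion could therefore be used to derive a false premise. We prevent this by making each conclusion depend on two copies of the same premise. The second is that the simulation must fit into three partitions, in which all cells can be combined freely. We arrange that every set arising in a derivation, after some input cells are deleted from it, encodes a legal state of the simulation. The fourth predictor detects acceptance.

\xhdr{Randomized deals}
Both phenomena depend on determinism. A randomized predictor can carry the linear information of two predictors at once, so randomized deals reach everything that pooling does.

\subsection{Further Related Work}

The closest work is that of \citet{TZ26a}, whose definitions we use. In a companion paper, \citet{TZ26b} compare predictors by the Blackwell order, and prove $\mathsf{NP}$-hardness for deterministic outputs with two inputs, one of them randomized. Both papers study a single aggregation step. \citet{GKR19} merge calibrated predictors with the help of labeled samples. Repeated exchanges of beliefs are studied in work on agreement \citep{PK90,CGGR24} and on the hardness of Bayesian reasoning in groups \citep{HJMR21}. There, agents exchange opinions about one realized state, whereas our participants exchange whole predictors.

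Finite Dynkin systems are also known as concrete quantum logics \citep{DNP03}, and they serve as domains of partially known probabilities \citep{DW23}. Our second example is the familiar logic of even subsets. In database theory, \citet{AMS24} call the closure of a family under disjoint union and subset complement its \emph{dot-algebra}. They conjectured that certain inclusion--exclusion identities can always be realized in it, and \citet{W26} refuted the conjecture. We give a class of identities that can always be realized, and we determine the complexity of membership. We are not aware of earlier results of either kind. \citet{K08} proved $\EXP$-completeness of a generation problem for a specially constructed finite algebra; our operations are prescribed, partial and reversible.

Some of our tools are borrowed. Level sets and shifted rounding are standard in combinatorial optimization. Building circuits from reversible local constraints follows constraint logic \citep{HD05}; see also \citet{GKMP09}. Keeping a circuit's output true while one input changes is an instance of hazard-free computation \citep{IKLLMS19}.

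\section{Preliminary}

Let $X$ be a set of $n$ features, each with known positive probability. We identify a deterministic calibrated predictor with its partition of $X$, and we discard empty cells. We write $\one_S$ for the indicator of $S$ and $\sqcup$ for disjoint union.

Following \citet[Sections 3 and 4]{TZ26a}, a deterministic predictor is \emph{constructible} from a collection of predictors if each of its cell indicators is in the real span of their cell indicators. The same linear combinations determine its calibrated values, so we omit these values. We say that $g$ \emph{refines} $f$ if each cell of $g$ lies in a cell of $f$. The refinement is \emph{strict} if $g\ne f$.

\begin{definition}[Reachability]
Let $\mathcal R_0=\{f_1,\dots,f_k\}$ be the input predictors. Let $\mathcal R_{t+1}$ consist of the deterministic predictors constructible from two, possibly equal, members of $\mathcal R_t$. Members of $\mathcal R_t$ are \emph{reachable in $t$ rounds}, and members of $\bigcup_t\mathcal R_t$ are \emph{reachable}.
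\end{definition}

A round may contain any number of deals, so a lower bound on rounds is also a lower bound on deals.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Input:} deterministic predictors $f_1,\dots,f_k$ on $X$.\\[2pt]
\Reach: given also a deterministic refinement $g$ of $f_1$, is $g$ reachable?\\[2pt]
\Improve: is some strict refinement of $f_1$ reachable?}}
\end{center}

We use two classical results. A language is in $\EXP$ if and only if an alternating Turing machine accepts it in polynomial space \citep{CKS81}. Solvability of a system of linear equations over the integers is decidable in polynomial time \citep{KB79}.

\section{Reachable Predictors and Dynkin Systems}

Let $\cD_0$ consist of $\emptyset$, the input cells, and the complements of these sets. Let $\cD_{d+1}$ consist of the unions of two disjoint members of $\cD_d$, and the complements of these unions. Then $\cD_d\subseteq\cD_{d+1}$, and $\cD=\bigcup_d\cD_d$ is the Dynkin system generated by the input cells. If $S\subseteq S'$ both lie in $\cD_d$, then
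\[
S'\setminus S=X\setminus\bigl((X\setminus S')\sqcup S\bigr)\in\cD_{d+1}.
\]

\begin{proposition}\label{prop:dynkin}
A deterministic predictor is reachable if and only if all its cells lie in $\cD$. If it is reachable in $t$ rounds, its cells lie in $\cD_{2nt}$.
\end{proposition}

\begin{proof}
Suppose that the cells of $h$ and $h'$ lie in $\cD_d$, and let $S$ be a cell produced by a deal between them. Write $\one_S=\alpha-\beta$, with $\alpha$ constant on the cells of $h$ and $\beta$ constant on the cells of $h'$. Since $\alpha-\beta$ is integral, we may replace both functions by their floors. For each integer $a$, we have $\{\beta\ge a\}\subseteq\{\alpha\ge a\}$ and
\[
\{\alpha\ge a\}\setminus\{\beta\ge a\}=\{x\in S:\alpha(x)=a\}.
\]
Each level set is a disjoint union of at most $n$ cells, so this difference lies in $\cD_{d+n}$. The set $S$ is a disjoint union of at most $n$ such differences, so $S\in\cD_{d+2n}$. This proves necessity and the bound.

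For sufficiency, write $[S]$ for the predictor $\{S,X\setminus S\}$. We use two kinds of deal. The first merges cells of one predictor. The second takes $h$ and $[S]$, where $S$ lies in a cell $C$ of $h$, and splits $C$ into $S$ and $C\setminus S$. Merging gives $[S]$ for each $S\in\cD_0$. For disjoint $S,S'$, splitting $[S]$ by $[S']$ and then merging gives $[S\sqcup S']$. Hence $[S]$ is reachable for every $S\in\cD$. A partition with cells in $\cD$ is now obtained from $[X]$ by splitting off its cells one at a time.
\end{proof}

\begin{remark}\label{rem:service}
In a deal of the second kind, the two predictors span exactly the functions that are constant on the cells of the output. The output is therefore the maximal refinement of $h$, which is what the bilateral algorithm of \citet{TZ26a} returns. So merging and calls to that algorithm produce every reachable predictor.
\end{remark}

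\section{Hardness and Efficient Algorithms for Deterministic Deals}

\subsection{$\EXP$-Completeness with $k=4$}

\begin{theorem}\label{thm:hard}
For every fixed $k\ge4$, both \Reach{} and \Improve{} are $\EXP$-complete. Hardness holds even if $f_1$ has two cells, $g$ has three cells, and each cell indicator of $g$ is a combination of input cell indicators with coefficients in $\{-1,0,1\}$.

Moreover, for infinitely many $n$ there are four predictors on $n$ features for which a strict refinement of $f_1$ is reachable, but every such refinement needs $2^{\Omega(\sqrt n)}$ rounds.
\end{theorem}

\begin{corollary}\label{cor:dynkin}
Membership in the Dynkin system generated by three partitions of a finite set is $\EXP$-complete. So is membership in the dot-algebra of a family of finite sets, even when each element lies in at most three of them.
\end{corollary}

The reduction has three steps. We first express an alternating computation by reversible rules on pairs of strings (Lemma~\ref{lem:pairs}). We then implement these rules by switches that change one at a time (Lemma~\ref{lem:switch}). Finally, we realize the switches by three families of disjoint sets (Lemma~\ref{lem:sets}).

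\xhdr{Step 1: pair systems}
Let $W=\{0,1\}^m$, and write $0$ for the all-zero string. A \emph{pair system} is an undirected graph $H$ on $W\times W$ whose adjacency relation is given by a Boolean circuit. A \emph{triple} is a list of the form
\[
(x,0),\quad(0,y),\quad(x,y),
\]
whose entries need not be distinct. Let $\cP_0$ be the connected component of $(0,0)$. To obtain $\cP_{d+1}$ from $\cP_d$, add the remaining entry of every triple that has two entries in $\cP_d$, and then close under adjacency in $H$. Put $\cP=\bigcup_d\cP_d$.

\begin{lemma}\label{lem:pairs}
Given a pair system and a string $x^*\ne0$, it is $\EXP$-hard to decide whether $(x^*,0)\in\cP$. Moreover, for each $m\ge2$ there is an instance with a circuit of size $O(m)$ such that $(x^*,0)\in\cP$, but $(x^*,0)\notin\cP_d$ for $d<2^m-2$.
\end{lemma}

\begin{proof}
Fix an alternating polynomial-space machine and an input. We may assume that each nonhalting configuration has two successors. A \emph{rule} $r=(\gamma;\gamma_1,\gamma_2)$ has a conclusion $\gamma$ and premises $\gamma_1,\gamma_2$. Either $\gamma$ is universal and the premises are its successors, or $\gamma$ is existential and $\gamma_1=\gamma_2$ is one of its successors. The \emph{accepted} configurations form the least set that contains the accepting halting configurations and is closed under the rules.

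Encode configurations and rules by distinct nonzero strings of a common polynomial length. The graph $H$ has the following edges, which a polynomial-size circuit recognizes:
\begin{align*}
(x,0)&\sim(0,x)&&\text{for all }x\in W,\\
(\gamma,0)&\sim(0,0)&&\text{for accepting halting }\gamma,\\
(\gamma_1,\gamma_2)&\sim(r,0),\quad (r,r)\sim(\gamma,0)&&\text{for rules }r=(\gamma;\gamma_1,\gamma_2).
\end{align*}
We claim that $(\gamma,0)\in\cP$ if and only if $\gamma$ is accepted. Taking $x^*$ to be the initial configuration then proves hardness.

If $\cP$ contains $(\gamma_1,0)$ and $(\gamma_2,0)$, it contains in turn $(0,\gamma_2)$, $(\gamma_1,\gamma_2)$, $(r,0)$, $(0,r)$, $(r,r)$ and $(\gamma,0)$. This proves one direction.

For the other, call a string \emph{true} if it is $0$, an accepted configuration, or a rule with accepted premises. Call a pair \emph{good} if both its strings are true, or if it is $(r,r)$ for a rule with an accepted conclusion. A true rule has an accepted conclusion, so the endpoints of each edge are both good or both not good. If $(x,0)$ and $(0,y)$ are good, so is $(x,y)$. If $(x,0)$ and $(x,y)$ are good, then $x$ is true, and $y$ is true or equal to $x$; hence $(0,y)$ is good. The remaining case is symmetric. Thus every pair in $\cP$ is good, which proves the claim.

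For the last statement, identify $W$ with $\{0,\dots,2^m-1\}$ and let $x^*=2^m-1$. Use the edges $(x,0)\sim(0,x)$, the edge $(1,0)\sim(0,0)$, and the edges $(x,x)\sim(x+1,0)$ for $1\le x<x^*$. Induction on $x$ gives $(x^*,0)\in\cP$. Define
\[
\ell(x,y)=\begin{cases}\max(x,y)&\text{if }x,y\ne0,\\ \max(x+y-1,0)&\text{otherwise.}\end{cases}
\]
Edges preserve $\ell$. In a triple, each value of $\ell$ exceeds the maximum of the other two by at most one. Hence $\ell\le d$ on $\cP_d$, while $\ell(x^*,0)=2^m-2$.
\end{proof}

\xhdr{Step 2: switch systems}
A \emph{switch system} has two \emph{hosts} $A,B$ and finitely many \emph{switches}. Each switch $u$ requires a nonempty set of hosts $\rho(u)\subseteq\{A,B\}$. There are two kinds of constraints.
\begin{itemize}
\item An \emph{implication} $u\to v\vee v'$. Here $u\notin\{v,v'\}$, and $\rho(u)$ meets both $\rho(v)$ and $\rho(v')$. We allow $v=v'$, and then write $u\to v$.
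\item An \emph{exclusion} $\neg(v\wedge v')$, where $v\ne v'$.
\end{itemize}
A \emph{state} is a set $\sigma$ of hosts and switches that satisfies the constraints and contains $\rho(u)$ for each switch $u\in\sigma$. Two states are \emph{adjacent} if they differ in one element. The \emph{derivable} states form the least family that contains $\emptyset$, is closed under adjacency, and contains all of the states $\sigma'$, $\sigma''$, $\sigma'\sqcup\sigma''$ whenever it contains two of them.

\begin{lemma}\label{lem:switch}
From a pair system with a circuit of size $s\ge m$, one can construct in polynomial time a switch system with $O(ms)$ switches and constraints. It has states $\tau_x$, computable from $x\in W$, and a map $\pi$ from states to components of $H$, with the following properties.
\begin{enumerate}
\item[(a)] $\pi(\emptyset)=\cP_0$, and adjacent states have the same image.
\item[(b)] If $\sigma',\sigma''$ are disjoint nonempty states, then $\pi(\sigma')$, $\pi(\sigma'')$ and $\pi(\sigma'\sqcup\sigma'')$ are, in some order, the components of the entries of a triple.
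\item[(c)] $\pi(\tau_x)$ is the component of $(x,0)$, and the only host in $\tau_x$ is $A$. If $x\ne0$, the only state adjacent to $\tau_x$ is $\tau_x\cup\{B\}$.
\item[(d)] If $(x,0)\in\cP$, then $\tau_x$ is derivable.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Data words.} A data word is a string $w=(z,p,q,e_1,e_2)$. Here $z=(a,a',b,b')\in W^4$, the buffers $p,q$ lie in $W\times W$, and the flags $e_1,e_2$ are bits. Put $\mathrm{enc}(x,y)=(x,x,y,y)$. Let $F(w)=1$ exactly in the following cases:
\begin{enumerate}
\item[1.] $(e_1,e_2)=(0,0)$, and $z=\mathrm{enc}(x,y)$ for some $x,y$;
\item[2.] $(e_1,e_2)=(1,0)$, $p\sim q$, and $z\in\{\mathrm{enc}(p),\mathrm{enc}(q)\}$;
\item[3.] $(e_1,e_2)=(1,1)$ and $p\sim q$.
\end{enumerate}
Label such a word by the component of $(x,y)$ in case 1, and by the component containing $p$ and $q$ otherwise.

Two solutions of $F$ that differ in one bit have the same label. Within case 1, $z$ cannot change, because distinct encodings differ in at least two bits. Within cases 2 and 3, one of $p,q$ is unchanged. The only other possibility is a flip of $e_1$ between cases 1 and 2, and then $(x,y)\in\{p,q\}$.

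The \emph{idle word} of $(x,y)$ has $z=\mathrm{enc}(x,y)$ and all other bits zero. The idle words of adjacent pairs are joined by one-bit changes through solutions of $F$. To see this, load the two pairs into the buffers, set $e_1$ and then $e_2$, rewrite $z$, clear $e_2$ and then $e_1$, and clear the buffers.

\emph{The switches.} Consider
\[
\widehat F=\bigvee_i\bigl(F|_{w_i=0}\wedge F|_{w_i=1}\bigr),
\]
which implies $F$. Write $\widehat F$ as a circuit with $O(ms)$ binary AND and OR gates, whose inputs are literals and whose $i$th disjunct uses no literal of $w_i$. Constants in that disjunct can be expressed using another variable.

Create a switch for each data bit $w_i$, each negative literal $\bar w_i$, and each gate. The data switch $w_i$ also serves as the positive literal. Let $o$ be the output gate. The bits of $a,a'$ require $\{A\}$, the bits of $b,b'$ require $\{B\}$, and all other switches require $\{A,B\}$. Impose the following constraints:
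\begin{itemize}
\item $\neg(w_i\wedge\bar w_i)$ for each $i$;
\item for a gate $u$ with inputs $v,v'$, the constraint $u\to v\vee v'$ if it is an OR gate, and both $u\to v$ and $u\to v'$ if it is an AND gate;
\item $a_i\to a'_i\vee o$ and $a'_i\to a_i\vee o$ for each $i$, and likewise for $b,b'$;
\item $u\to o$ for each buffer bit or flag $u$.
\end{itemize}
In a state with data word $w$, every gate that is present is true at $w$, by induction along the circuit. So $F(w)=1$ if $o$ is present. If $o$ is absent, the last two groups of constraints force $w$ to be idle, and again $F(w)=1$. We may therefore define $\pi(\sigma)$ as the label of the data word of $\sigma$. Property (a) follows.

\emph{States with at most one host.} The only state without a host is $\emptyset$. If the only host is $A$, then $a=a'=x$ for some $x$, and no other switch is present. Call this state $\tau_x$. Define $\tau'_y$ in the same way for $B$. The union $\iota(x,y)=\tau_x\sqcup\tau'_y$ is a state. The labels of these three states are the components of $(x,0)$, $(0,y)$ and $(x,y)$. Two disjoint nonempty states have one host each, which proves (b). In $\tau_x$, no single switch can change, and $A$ cannot be removed unless $x=0$. This proves (c).

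\emph{Derivations.} We show that $\iota(x,y)$ is derivable for all $(x,y)\in\cP$. This gives (d), since $\iota(x,0)$ is adjacent to $\tau_x$. The state $\iota(0,0)=\{A,B\}$ is derivable. The rule for triples is respected, since $\iota(x,0)$ is adjacent to $\tau_x$ and $\iota(0,y)$ to $\tau'_y$. It remains to join $\iota(p)$ to $\iota(q)$ by a path of adjacent states whenever $p\sim q$.

For $w$ with $\widehat F(w)=1$, let $\xi(w)$ be the state with both hosts, data word $w$, and all negative literals and gates that are true at $w$. If $w$ is the idle word of $p$, we pass from $\iota(p)$ to $\xi(w)$ by adding the missing switches in topological order.

Now let $w,w'$ be solutions of $F$ that differ only in bit $i$. Define $\xi_i(w)$ like $\xi(w)$, except that $\bar w_i$ is omitted and gates are evaluated with both literals of $w_i$ set to false. The $i$th disjunct is still true, so $\xi_i(w)$ contains $o$ and is a state. By monotonicity of the gates, $\xi_i(w)\subseteq\xi(w)$, and adding switches in topological order again joins the two. Finally, $\xi_i(w)$ and $\xi_i(w')$ differ only in the switch $w_i$. So $\xi(w)$ is joined to $\xi(w')$. Applying this along the path between the two idle words completes the proof.
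\end{proof}

\xhdr{Step 3: three families of disjoint sets}
We now turn this switch system into subsets of a ground set $\Omega$. We call these subsets \emph{generators}, and give each a color in $\{1,2,3\}$. Each host $J$ has generators $M_J^1,M_J^3$, and each constraint $c$ has generators $P_c^1,P_c^3$, called its \emph{wires}. The superscripts are their colors. Each switch $u$ has a generator $N_u$ of color~2.

We specify each element of $\Omega$ by listing the generators that contain it. Below, $i$ ranges over $\{1,3\}$.
\begin{enumerate}
\item[(E1)] For each generator $G$ of color 1 or 3, there is an element $\langle G\rangle$.
\item[(E2)] For each switch $u$ and each $J\in\rho(u)$, there are elements $\langle N_u,M_J^i\rangle$.
\item[(E3)] For each implication $c=(u\to v_1\vee v_3)$, there are elements $\langle N_u,P_c^1,P_c^3\rangle$ and $\langle N_{v_i},P_c^i,M_{J_i}^{4-i}\rangle$, where $J_i$ is a fixed member of $\rho(u)\cap\rho(v_i)$.
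\item[(E4)] For each exclusion $c=\neg(v_1\wedge v_3)$, there are elements $\langle P_c^1,P_c^3\rangle$ and $\langle N_{v_i},P_c^i\rangle$.
\end{enumerate}
No list repeats a color, so generators of the same color are disjoint.

Let $\cS$ be the family of subsets of $\Omega$ whose indicators are integer combinations of generator indicators. Let $\cC\subseteq\cS$ be the dot-algebra of the generators. That is, $\cC$ is the least family that contains them and $\emptyset$, and is closed under disjoint unions and differences of nested sets.

\begin{lemma}\label{lem:sets}
Given $x^*\ne0$, one can compute in polynomial time a nonempty set $T\in\cS$ with coefficients in $\{-1,0,1\}$, for which the following holds. There is a map $\phi$ from $\cS$ to the components of $H$ such that:
\begin{enumerate}
\item[(i)] $\phi(S)=\cP_0$ for each disjoint union $S$ of generators, including $\emptyset$, and $\phi(T)$ is the component of $(x^*,0)$.
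\item[(ii)] If $S',S''\in\cS$ are disjoint and two of $\phi(S')$, $\phi(S'')$, $\phi(S'\sqcup S'')$ are contained in $\cP_d$, then the third is contained in $\cP_{d+1}$.
\item[(iii)] The only subsets of $T$ in $\cS$ are $\emptyset$ and $T$.
\item[(iv)] If $(x^*,0)\in\cP$, then $T\in\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{From sets to states.} By (E1) and (E2), each $S\in\cS$ has unique coefficients $\kappa_S(G)$. They lie in $\{0,1\}$ for colors 1 and 3, and in $\{-1,0,1\}$ for color 2. Define
\[
\sigma(S)=\{J:\kappa_S(M_J^1)=\kappa_S(M_J^3)=1\}\cup\{u:\kappa_S(N_u)=-1\}.
\]
We check that this is a state, using that the coefficients sum to $0$ or $1$ at every element. If $u\in\sigma(S)$, then (E2) gives $\rho(u)\subseteq\sigma(S)$. For an implication with this $u$ on the left, the first element of (E3) forces some wire $P_c^i$ to have coefficient $1$. Since $J_i\in\sigma(S)$, the second element then forces $v_i\in\sigma(S)$. Finally, if both switches of an exclusion were present, both its wires would have coefficient $1$, which (E4) forbids.

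A \emph{move} adds to a set a generator disjoint from it, or removes a generator contained in it. A move changes one coefficient, so it changes $\sigma(S)$ in at most one element. By Lemma~\ref{lem:switch}(a), moves preserve
\[
\phi(S):=\pi(\sigma(S)).
\]
This proves the first part of (i).

\emph{Reduced sets.} Call $S\in\cS$ \emph{reduced} if it contains no generator. A generator with coefficient $1$ is contained in $S$ unless it meets a generator with coefficient $-1$. This has three consequences for a reduced set $S$.
\begin{itemize}
\item No $N_u$ has coefficient $1$, since $N_u$ meets no other generator of color 2.
\item $\kappa_S(M_J^1)=\kappa_S(M_J^3)$ for both hosts. Indeed, $M_J^i$ meets $N_u$ only if $J\in\rho(u)$. So if $J\notin\sigma(S)$, then $M_J^i$ meets no generator with coefficient $-1$, and its own coefficient is $0$.
\item If $\sigma(S)=\emptyset$, then no coefficient is negative, so $S=\emptyset$.
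\end{itemize}
Coefficients add under disjoint union, so the first two consequences give
\begin{equation}\label{eq:add}
\sigma(S'\sqcup S'')=\sigma(S')\sqcup\sigma(S'')\qquad\text{for disjoint reduced }S',S''.
\end{equation}

To prove (ii), remove generators from $S'$ and $S''$ until both are reduced. Each removal is also a move on their union, so the three values of $\phi$ are unchanged. If one of the two sets is now empty, one value is $\cP_0$ and the other two are equal, so (ii) holds. Otherwise both states are nonempty, and (ii) follows from \eqref{eq:add} and Lemma~\ref{lem:switch}(b).

\emph{From states to sets.} For a state $\tau$, assign coefficients as follows, with all others zero.
\begin{itemize}
\item $M_J^1$ and $M_J^3$ get $1$ if $J\in\tau$, and $N_u$ gets $-1$ if $u\in\tau$.
\item The wire $P_c^i$ of an implication $u\to v_1\vee v_3$ gets $1$ if $u,v_i\in\tau$.
\item The wire $P_c^i$ of an exclusion $\neg(v_1\wedge v_3)$ gets $1$ if $v_i\in\tau$.
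\end{itemize}
The sum at each element is $0$ or $1$. For $\langle N_{v_i},P_c^i,M_{J_i}^{4-i}\rangle$, the first and third terms cancel if $v_i\in\tau$, and the first two vanish otherwise. For the other elements, this follows directly from the definition of a state. We obtain a set $S_\tau\in\cS$ with $\sigma(S_\tau)=\tau$.

We claim that $S_\tau\in\cC$ for every derivable $\tau$. Clearly $S_\emptyset=\emptyset$. If $\tau=\tau'\sqcup\tau''$ for states $\tau',\tau''$, then $S_\tau=S_{\tau'}\sqcup S_{\tau''}$. Indeed, the switches $u$ and $v_i$ of an implication share a host, so they cannot lie in different parts. It remains to join the sets of adjacent states by moves. Adding a host $J$ adds $M_J^1$ and $M_J^3$, which takes two moves.

Suppose next that $\tau^+=\tau\sqcup\{u\}$ for a switch $u$. Starting from $S_\tau$, raise the following wires from $0$ to $1$. In each exclusion involving $u$, raise the wire that meets $N_u$. In each implication with $u$ on the left, raise one wire $P_c^i$ with $v_i\in\tau$. Since $\tau^+$ is a state, such a wire exists, and the other wire of each of these exclusions has coefficient $0$. Every element of a raised wire now has sum $1$, so we obtain a set $R\in\cS$.

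We have $N_u\subseteq R$. Indeed, each element of $N_u$ lies in a raised wire or in some $M_J^i$ with $J\in\rho(u)\subseteq\tau$, and it lies in no generator with a negative coefficient. The coefficients of $R\setminus N_u$ agree with those of $S_{\tau^+}$, except that they may be smaller on wires. Hence $R$ is the disjoint union of $S_\tau$ and some wires, and $S_{\tau^+}$ is the disjoint union of $R\setminus N_u$ and some wires. This proves the claim.

\emph{The target.} Remove generators from $S_{\tau_{x^*}}$ until a reduced set $T$ remains. A removal cannot add the host $B$, so $\sigma(T)=\tau_{x^*}$ by Lemma~\ref{lem:switch}(c). Thus $T\ne\emptyset$, and (i) holds. The claim and Lemma~\ref{lem:switch}(d) give (iv).

Finally, let $S\subseteq T$ with $S\in\cS$. Both $S$ and $T\setminus S$ are reduced members of $\cS$. By \eqref{eq:add}, their states partition $\tau_{x^*}$, which has only one host. One of the two states is therefore empty, and so is the corresponding set. This proves (iii).
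\end{proof}

We can now assemble the four predictors.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The family $\cD$ can be computed in time $2^{O(n)}$. By Proposition~\ref{prop:dynkin}, this decides \Reach. It also decides \Improve, which asks whether $\cD$ contains a nonempty proper subset of a cell of $f_1$. For hardness it suffices to treat $k=4$, since inputs may be repeated.

\xhdr{The predictors}
Given a pair system and $x^*\ne0$, construct $\Omega$, the generators and $T$ as above. Let
\[
X=(\Omega\times\{0,1\})\sqcup\{\star,\diamond\},\qquad \widetilde S=S\times\{0,1\}\quad(S\subseteq\Omega).
\]
For each color $j$, the cells of $f_{j+1}$ are the sets $\widetilde G$ for generators $G$ of color $j$, and one further cell containing all remaining features. Put
\[
U=\widetilde T\cup(\Omega\times\{0\})\cup\{\diamond\},\qquad
f_1=\{U,\,X\setminus U\},\qquad
g=\{\widetilde T,\,U\setminus\widetilde T,\,X\setminus U\}.
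\]
The cells of $g$ have coefficients in $\{-1,0,1\}$, as required. For numerical values, take the uniform feature distribution and Bayes probabilities $3/4$ on $\widetilde T$ and $1/4$ elsewhere. Then $g$ is Bayes optimal and $f_1$ is not.

If $(x^*,0)\in\cP$, then $T\in\cC$ by Lemma~\ref{lem:sets}(iv). Hence $\widetilde T\in\cD$, and $g$ is reachable.

\xhdr{No other way to refine $f_1$}
Define
\[
\cE_d=\{U,\,X\setminus U\}\cup\{\widetilde S,\,X\setminus\widetilde S:\ S\in\cS,\ \phi(S)\subseteq\cP_d\}.
\]
Suppose that $(x^*,0)\notin\cP_d$. Then
\begin{equation}\label{eq:nosplit}
\cE_d\text{ contains no nonempty proper subset of }U\text{ or of }X\setminus U.
\end{equation}
Indeed, each set $X\setminus\widetilde S$ contains both $\diamond\in U$ and $\star\notin U$. Each nonempty $\widetilde S$ meets $U$, and it lies in $U$ only if $S\subseteq T$. In that case $S=T$ by Lemma~\ref{lem:sets}(iii), but $\phi(T)\not\subseteq\cP_d$.

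We show by induction that $\cD_d\subseteq\cE_d$ whenever $(x^*,0)\notin\cP_d$. The case $d=0$ follows from Lemma~\ref{lem:sets}(i). For the step from $d$ to $d+1$, note that $\cE_{d+1}$ contains $\cE_d$ and is closed under complements. So it suffices to consider the union of two disjoint nonempty members of $\cE_d$.

If one of them is $U$ or $X\setminus U$, then by \eqref{eq:nosplit} the other is its complement, and the union is $X\in\cE_{d+1}$. Two sets of the form $X\setminus\widetilde S$ are never disjoint. The remaining possibilities are
\[
\widetilde S\sqcup\widetilde{S'}=\widetilde{S\sqcup S'}
\qquad\text{and}\qquad
\widetilde S\sqcup(X\setminus\widetilde{S'})=X\setminus\widetilde{S'\setminus S}\quad(S\subseteq S').
\]
Both lie in $\cE_{d+1}$ by Lemma~\ref{lem:sets}(ii). This completes the induction.

\xhdr{Conclusion}
By Proposition~\ref{prop:dynkin} and \eqref{eq:nosplit}, if any strict refinement of $f_1$ is reachable in $t$ rounds, then $(x^*,0)\in\cP_{2nt}$. So both problems have a positive answer exactly when $(x^*,0)\in\cP$, and Lemma~\ref{lem:pairs} gives hardness. For the second family in that lemma, $n=O(m^2)$ and
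\[
t\ge\frac{2^m-2}{2n}=2^{\Omega(\sqrt n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dynkin}]
Both closures can be computed in exponential time. If $(x^*,0)\in\cP$, then $T\in\cC$, so $\widetilde T$ lies in the Dynkin system of $f_2,f_3,f_4$. Otherwise, the proof above shows that $\widetilde T$ is not even in the Dynkin system of all four predictors, and hence $T\notin\cC$.
\end{proof}

\subsection{Efficient Algorithm with $k=3$}

Let $\Lambda\subseteq\Z^X$ be the set of integer combinations of input cell indicators.

\begin{theorem}\label{thm:three}
Let $k\le3$. A deterministic refinement of an input predictor is reachable if and only if all its cell indicators lie in $\Lambda$. Consequently, \Reach{} is in $\mathsf P$ and \Improve{} is in $\mathsf{NP}$.
\end{theorem}

The restriction to refinements is essential: by Corollary~\ref{cor:dynkin}, reachability of an arbitrary predictor is already $\EXP$-complete for $k=3$. The proof uses the restriction as follows. Outside the target set, the three scaled coefficients sum to zero, and rounding produces only the values $0$ and $1$. Inside the target set, three rounding errors would be too many. If the target lies in one input cell, we can eliminate one of them.

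\begin{lemma}[Ordering an integer combination]\label{lem:round}
Let $k=3$, and let $S$ be a subset of an input cell with $\one_S\in\Lambda$. Then $S$ can be obtained from $\emptyset$ by finitely many steps, each of which adds an input cell disjoint from the current set or removes an input cell contained in it.
\end{lemma}

\begin{proof}
Renumber the inputs so that $S\subseteq C$ for a cell $C$ of $f_3$. Write $\one_S=\alpha_1+\alpha_2+\alpha_3$, where $\alpha_j:X\to\Z$ is constant on the cells of $f_j$. By moving an integer constant from $\alpha_3$ to $\alpha_1$, we may assume that $\alpha_3=0$ on $C$. Let $K\ge1$ bound all values $|\alpha_j(x)|$.

Choose $\theta_1,\theta_2\in(\frac12,\frac12+\frac1{8K})$ such that $1,\theta_1,\theta_2$ are linearly independent over $\mathbb Q$. Put
\[
\delta=\theta_1+\theta_2-1\in\bigl(0,\tfrac1{4K}\bigr),\qquad\theta_3=1-\delta.
\]
Then $\theta_1+\theta_2+\theta_3=2$, and $1,\theta_i,\theta_j$ are independent over $\mathbb Q$ for all $i\ne j$. It follows that
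\begin{equation}\label{eq:generic}
ta+\theta_i\ \text{ and }\ tb+\theta_j\ \text{ are not both integers}\qquad(t\in\mathbb R,\ a,b\in\Z,\ i\ne j).
\end{equation}
Otherwise $a,b\ne0$, and $b\theta_i-a\theta_j$ would be an integer.

For $t\in[0,1]$, define
\[
v_t(x)=\sum_{j=1}^3\lfloor t\alpha_j(x)+\theta_j\rfloor.
\]
Then $v_0=0$ and $v_1=\one_S$. We claim that $v_t(x)\in\{0,1\}$ for all $t$ and $x$. Let $\varepsilon_j\in[0,1)$ be the fractional part of $t\alpha_j(x)+\theta_j$.
\begin{itemize}
\item If $x\notin S$, then $v_t(x)=2-\varepsilon_1-\varepsilon_2-\varepsilon_3$. The fractional parts are not all zero, by \eqref{eq:generic}. So $-1<v_t(x)<2$.
\item If $x\in S$ and $t<1-\delta$, the third term is $\lfloor\theta_3\rfloor=0$. So $v_t(x)=t+1+\delta-\varepsilon_1-\varepsilon_2$, and again $-1<v_t(x)<2$.
\item If $x\in S$ and $t\ge1-\delta$, then $|t\alpha_j(x)-\alpha_j(x)|\le\delta K<\frac14$. Since $\theta_1,\theta_2\in(\frac12,\frac58)$, the first two terms equal $\alpha_1(x)$ and $\alpha_2(x)$. So $v_t(x)=1$.
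\end{itemize}
As $v_t(x)$ is an integer, the claim follows.

The formula for $v_t$ assigns an integer coefficient to each input cell. As $t$ increases, each coefficient makes finitely many jumps of size $\pm1$, none at $t=0$ or $t=1$. By \eqref{eq:generic}, cells that jump at the same time belong to the same predictor, so they are disjoint. We may therefore apply their changes one at a time. Each coordinate always has its value from just before or just after the jump, so every intermediate vector is the indicator of a set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Repeat an input if necessary, so that $k=3$. Since $\one_X\in\Lambda$, every member of $\cD$ has its indicator in $\Lambda$. Conversely, each cell of a refinement lies in an input cell. If its indicator is in $\Lambda$, it belongs to $\cD$ by Lemma~\ref{lem:round}. Proposition~\ref{prop:dynkin} now gives the equivalence.

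To decide \Reach, test for each cell of $g$ whether the corresponding linear system has an integer solution. For \Improve, guess $g$ and apply this test.
\end{proof}

\begin{corollary}
For $k\le3$, the predictor that separates all features is reachable if and only if $\Lambda=\Z^X$. If $\Z^X/\Lambda$ is torsion-free, every deterministic refinement of an input that is constructible by pooling is reachable.
\end{corollary}

\begin{proof}
The first statement is immediate from Theorem~\ref{thm:three}. For the second, an integer vector in the real span of $\Lambda$ has a nonzero integer multiple in $\Lambda$. If there is no torsion, the vector itself lies in $\Lambda$.
\end{proof}

\begin{remark}
For $k=4$, the integer criterion already fails on $X=\{1,\dots,7\}$. Take the two-cell predictors defined by $U=\{1,2,3,4\}$, $P=\{1,3,5\}$, $Q=\{2,3,6\}$ and $R=\{3,5,6\}$. Then $\one_{\{4\}}=\one_U-\one_P-\one_Q+\one_R$. However, two input cells are disjoint only if they are complementary, so $\cD$ contains only the input cells, $\emptyset$ and $X$.
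\end{remark}

\begin{remark}
Theorem~\ref{thm:three} decides reachability without listing the deals. The length of the sequence in Lemma~\ref{lem:round} is the sum of the absolute values of the cell coefficients, which we have not bounded by a polynomial. We leave open whether polynomially many deals always suffice for refinements with $k=3$. We also leave open the complexity of reachability when each deal may involve three predictors.
\end{remark}

\section{Deals with Randomized Predictors}

In the framework of \citet{TZ26a}, a randomized predictor is a finite collection of nonnegative signal vectors with sum $\one_X$. It is constructible from other predictors if its signal vectors lie in the span of theirs. Suppose that a deal may return any such predictor.

\begin{proposition}
With randomized deals and $k\ge2$, a predictor is reachable if and only if it is constructible from $f_1,\dots,f_k$. In that case, $k-1$ deals suffice.
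\end{proposition}

\begin{proof}
No deal leaves the span of the input signal vectors, which gives necessity. For sufficiency, put $h_1=f_1$. For $2\le j<k$, let $h_j$ toss a fair coin to choose between $h_{j-1}$ and $f_j$, and report both the choice and the chosen predictor's signal. Its signal vectors are those of $h_{j-1}$ and $f_j$, multiplied by $1/2$. So one deal produces $h_j$, and its span is that of $f_1,\dots,f_j$. A final deal between $h_{k-1}$ and $f_k$ produces any constructible predictor.
\end{proof}

\end{document}
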